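\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CVX}{\mathrm{CVX}}
\newcommand{\Imb}{\mathrm{Imb}}
\renewcommand{\epsilon}{\varepsilon}

\title{How Tight Is Convexified Matching?\\ Sharp Rates for Matching to the Average of $k$ Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

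\begin{document}
\maketitle

\begin{abstract}
Convexified matching approximates each treated unit by a convex combination of controls, with every control carrying the same total weight. With $n$ treated units and $kn$ controls, the vertices of its feasible set are the ordinary $1{:}k$ matchings without replacement. We ask how much is lost by insisting on a vertex. For covariates drawn from a common regular density on $[0,1]^d$ and any fixed $k\ge2$, we prove that the best vertex has expected mean squared error of exact order $n^{-\beta}$, where $\beta=\min\{1,\frac{4k}{(k+1)d}\}$. There is no logarithmic factor in any dimension. Thus a second control removes the Ajtai--Koml\'os--Tusn\'ady logarithm in the plane, and a third gives the parametric rate in dimension three. For $d\ge4$, the integrality gap is $n^{4/((k+1)d)+o(1)}$. For $d\ge3$, the best vertex has polynomially smaller individual bias than distance-based optimal matching, uniformly over smooth outcome functions. The proof constructs a perfect matching in a sparse geometric hypergraph by absorbing unmatched units at successively coarser scales.
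\end{abstract}

{\small\textbf{\textit{Keywords---}} Optimal matching, integrality gap, synthetic control, weak optimal transport, hypergraph matching, iterative absorption.}

\section{Introduction}

Matched designs are popular in program evaluation partly because they are easy to inspect. Each treated unit is listed next to a few controls, no control appears twice, and the imputed counterfactual is a plain average. Weighting methods give up this simplicity in return for better covariate balance. Hur and Liang \cite{HL24} connect the two through \emph{convexified matching}, which chooses a coupling of the two samples so that each treated unit is close to the weighted average of its controls. They present the method as a convex relaxation of combinatorial matching, and they show by Jensen's inequality that its error is at most the usual pairwise cost. That comparison combines two changes: the objective measures distance to an average, and the weights may be fractional. This paper separates them. We ask how well the convexified objective can be minimized by an ordinary matching.

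Optimal matching \cite{Ros89} minimizes a sum of pairwise distances, and its behavior on random covariates is well understood. For two uniform samples of size $n$ in $[0,1]^d$, the mean squared distance has order $n^{-1}\log n$ when $d=2$ and $n^{-2/d}$ when $d\ge3$; see Ajtai, Koml\'os and Tusn\'ady \cite{AKT84} and, for the quadratic cost, \cite{AST19,GT21}. The effect of such discrepancies on average treatment effect estimates is studied in \cite{AI06,Sav22,GR23,Jin26}, and integer programming has been used to add balance constraints on the sample as a whole \cite{Zub12}. With one control per treated unit, our problem is classical optimal matching. With two or more, the discrepancies inside a matched set can cancel, and the cost is no longer a sum over pairs.

Synthetic control for disaggregated data \cite{AL21} exploits this cancellation, using free weights and reusing controls. When the total weight of each control is prescribed, as in \cite{HL24}, the unregularized value is the barycentric weak transport cost of \cite{GRST17}. Its empirical version is studied in \cite{KKRW24}, where Wasserstein stability gives bounds at the pairwise matching rate. These results concern fractional couplings. Since the objective is convex and nonlinear, its minimum need not be attained at a vertex.

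In combinatorial terms, the best vertex solves a multi-index assignment problem. When the costs of different tuples are independent, such problems were studied in \cite{FS15}, and the order of the optimum was determined in \cite{FKNP21}. Here about $n^{k+1}$ costs are functions of only $(k+1)n$ points. They obey conservation laws for the mean and the variance, and these laws change the answer. We know of no earlier sharp rate for this problem when $k\ge2$ and $d\ge2$.

We determine the order of the optimum for all fixed $k\ge2$ and $d\ge1$; see Section~\ref{sec:main}. The lower bound, in Section~\ref{sec:lower}, follows from a short counting argument. The main work is to attain it while using every unit exactly once; see Section~\ref{sec:upper}. We use Kahn's form \cite{Kah96} of the R\"odl nibble \cite{Rod85} to match most units, and we borrow from iterative absorption \cite{GKLO23} the idea of covering the remainder with ever smaller reserves. The new ingredients are a local absorption result whose only balance conditions are on counts and means, and a decomposition of the covariate distribution that maintains these conditions at every scale. Section~\ref{sec:app} derives the integrality gap and the consequences for individual bias.

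\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean norm. The symbol $|\cdot|$ denotes absolute value, cardinality, volume, or total variation, according to its argument. A box has sides parallel to the axes, and $aB$ is the box $B$ dilated by the factor $a$ about its center. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $d$, $k$ and the covariate density.

\section{Integral Matching: Formulation and Rate}
\label{sec:main}

\subsection{Setup}
Let $X_1,\dots,X_n$ be the covariates of the treated units and $Y_1,\dots,Y_{kn}$ those of the controls. We take the two groups to have the same covariate distribution, as in a randomized experiment with allocation ratio $1{:}k$.

\begin{assumption}
\label{ass}
The integers $d\ge1$ and $k\ge2$ are fixed. All covariates are independent with a common density $\rho$ on $[0,1]^d$, which is Lipschitz and bounded away from zero on that cube.
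\end{assumption}

This assumption is in force throughout. A \emph{coupling} is a matrix $\pi\in\R_+^{kn\times n}$ with column sums $1/n$ and row sums $1/(kn)$. Without its entropic term, the basic program of \cite{HL24} is
\[
\CVX_{n,k}:=\min_\pi\ \frac1n\sum_{j=1}^n\|\Delta_j\|^2,\qquad \Delta_j:=X_j-\sum_{i=1}^{kn}n\pi_{ij}Y_i .
\]
By integrality of the transportation polytope, its vertices correspond to the partitions of the controls into sets $\cC_1,\dots,\cC_n$ of size $k$. We call these \emph{matchings}. The entropy is the same at all of them, so for every regularization level the integral version of the program is
\[
\OPT_{n,k}:=\min_{\cC_1,\dots,\cC_n}\ \frac1n\sum_{j=1}^n\Big\|X_j-\frac1k\sum_{i\in\cC_j}Y_i\Big\|^2 .
\]
A \emph{matched set} consists of one treated point $x$ and $k$ controls $y_1,\dots,y_k$. Its \emph{residual} is $x-\bar y$, where $\bar y=\frac1k\sum_iy_i$.

\subsection{The Sharp Rate}

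\begin{theorem}
\label{thm}
Under Assumption~\ref{ass},
\[
\E\,\OPT_{n,k}\asymp n^{-\beta},\qquad \beta:=\min\Big\{1,\ \frac{4k}{(k+1)d}\Big\}.
\]
\end{theorem}

Table~\ref{tab} compares this rate with those of pair matching and of the relaxation.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $d=2$ & $d=3$ & $d\ge4$\\ \hline
$k=1$ (classical) & $n^{-1}\log n$ & $n^{-2/3}$ & $n^{-2/d}$\\
$k=2$ & $n^{-1}$ & $n^{-8/9}$ & $n^{-8/(3d)}$\\
$k\ge3$ & $n^{-1}$ & $n^{-1}$ & $n^{-4k/((k+1)d)}$\\
convex relaxation & $n^{-1}$ & $n^{-1}$ & $n^{-4/d+o(1)}$
\end{tabular}
\caption{\small Order of the expected optimal cost. The middle rows are Theorem~\ref{thm}, and the last row is Corollary~\ref{cor:gap}.}
\label{tab}
\end{table}

\begin{remark}
The two terms in $\beta$ coincide when $d=4k/(k+1)$. The positive integer solutions are $(k,d)=(1,2)$ and $(3,3)$. The first is the case of \cite{AKT84}, which has a logarithmic correction. By Theorem~\ref{thm}, the second has none.
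\end{remark}

\section{Lower Bound: Conservation of Variance}
\label{sec:lower}

A treated unit can choose among about $n^k$ averages, which might suggest residuals as small as $n^{-k/d}$. However, averaging distant controls destroys variance, and the two samples have nearly the same variance. Small residuals therefore force most matched sets to be small. For a coupling, put
\[
V_j:=\sum_in\pi_{ij}\|Y_i-X_j\|^2,\qquad \bar V:=\frac1n\sum_jV_j,\qquad \bar\Delta:=\frac1n\sum_j\|\Delta_j\| .
\]
Let $\bar X,\bar Y$ be the sample means, and let $Z:=\frac1{kn}\sum_i\|Y_i\|^2-\frac1n\sum_j\|X_j\|^2$. Note that $\E Z^2\lesssim1/n$.

\begin{proposition}
\label{prop:lower}
\begin{enumerate}
\item[(i)] Every coupling satisfies $\bar\Delta\ge\|\bar X-\bar Y\|$ and $\bar V\le|Z|+2\sqrt d\,\bar\Delta$.
\item[(ii)] For $a,h>0$, the probability that some matching has $\bar\Delta\le a$ and $\bar V\le h^2$ is at most $Cn^kh^{d(k-1)}a^d$.
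\item[(iii)] The minimum of $\bar\Delta$ over matchings has expectation at least $cn^{-\beta/2}$.
\end{enumerate}
\end{proposition}

The exponent comes from setting $h^2\asymp a$ in (ii). This also describes what an optimal construction must do. When $\beta<1$, it must use matched sets of diameter about $n^{-\beta/4}$, and a typical unit belongs to only a bounded number of acceptable sets.

\section{Upper Bound: Absorption Across Scales}
\label{sec:upper}

Bounds for pair matching are often proved by cutting the cube into small cells and matching within each. This is not enough here. The two sample means in a cell can differ by much more than the target residual, and treated units near a cell wall are not surrounded by controls. We use overlapping blocks instead, in which the controls are more dispersed than the treated units. Each block matches most of its own units and passes the rest to a coarser block.

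\subsection{One Block}
Let $I:=[-1,1]^d$ and
\[
\cP:=\{(y_1,\dots,y_k):\ \bar y\in I,\ \ y_i-\bar y\in2I\text{ for all }i\}.
\]
Under the uniform law on $\cP$, let $\mu$ be the law of $\bar y$ and $\nu$ the law of $y_1$. The vector $z:=(y_i-\bar y)_{i\le k}$ is symmetric and independent of $\bar y$. Hence $\mu$ is uniform on $I$, and $\nu$ is its convolution with a symmetric product law on $2I$. Both have mean zero and density at most one.

For a finite set $A$ with treated points $A_t$ and controls $A_c$, define its \emph{imbalance} by
\[
\Imb(A):=\sum_{x\in A_t}(1,x)-\frac1k\sum_{y\in A_c}(1,y)\in\R^{1+d}.
\]
Imbalance is additive, and a matched set with residual $\Delta$ has imbalance $(0,\Delta)$. The next result shows that a random block can absorb any small, well-spread set of small imbalance.

\begin{proposition}
\label{prop:block}
For every $\sigma\in(0,1]$ there is $\delta_0>0$ such that, for all $\delta,\gamma\in(0,1)$ and $p,q\ge1$, there are $\delta_1,L,M_0>0$ with the following property. Let $M\ge M_0$ be an integer, let $b\in\R^d$, and let $E$ be a box centered at the origin with
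\[
|E|=LM^{-k},\qquad \|b\|+\operatorname{diam}E\le M^{-\gamma}.
\]
Let $A$ be a fixed set of \emph{old} points with $A_t\subset(3-\sigma)I$ and $A_c\subset3I$. Suppose that $|A|\le\delta_0M$, that $\|\Imb(A)\|\le\delta_1M$, and that no translate of $M^{1/(2d)}E$ contains more than $q$ points of $A$. Independently draw $M$ \emph{fresh} treated points from $\mu$ and $kM$ fresh controls from $\nu$.

Then, with probability at least $1-M^{-p}$, there are disjoint matched sets that cover all old points and all but $\delta M$ fresh points, and whose residuals satisfy $\Delta_j\in b+\Lambda_jE$ for some $\Lambda_j\ge1$ with $\sum_j\Lambda_j^2\le3M$.
\end{proposition}

The order of the quantifiers matters. Since $\delta$ may be much smaller than $\delta_0$, a block can pass on far fewer units than it is able to receive. The vector $b$ lets it correct errors in the mean made by earlier blocks.

\subsection{Placing the Blocks}
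A \emph{cell} is a product $Q$ of dyadic subintervals of $[0,1]$ of length at most $1/4$. Let $\widehat Q$ be obtained by moving each factor that touches $\{0,1\}$ inward by its own length. We also count $Q=[0,1]^d$ as a cell, with $\widehat Q=[\frac13,\frac23]^d$. Checking one coordinate at a time gives
\begin{equation}
\label{eq:nest}
Q\subset Q'\quad\Longrightarrow\quad 3\widehat Q\subset3\widehat{Q'}\subset[0,1]^d .
\end{equation}
The \emph{local coordinates} of $Q$ are given by the coordinatewise affine map from $\widehat Q$ onto $I$. Let $\mu_Q,\nu_Q$ be the laws that become $\mu,\nu$ in these coordinates. For a signed measure $\chi$ on the cube, write $\|\chi\|_{-1}:=\sup\{\int f\,d\chi:\ f\in C^1,\ \int_{[0,1]^d}\|\nabla f\|^2\le1\}$. Put $D:=\max\{d,3\}$ and $R:=2^8$.

\begin{proposition}
\label{prop:cells}
For each $\epsilon\in(0,2^{-12}]$ there are a finite family $\cQ_\epsilon$ of cells and a decomposition $\rho=\sum_{Q\in\cQ_\epsilon}\rho_Q$, where $\rho_Q\ge0$ is supported in $Q$ and has mass $w_Q$, such that the following hold.
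\begin{enumerate}
\item[(i)] Each cell has volume $\gtrsim\epsilon^{D/2}$ and shortest side $h_Q\gtrsim\epsilon^{D/(D+1)}$. Each point lies in at most $C$ cells.
\item[(ii)] If $R\epsilon\le2^{-12}$, each $Q\in\cQ_\epsilon$ lies in some $Q'\in\cQ_{R\epsilon}$ whose sides are at most $C$ times those of $Q$ and whose mass in that family satisfies $w_{Q'}\gtrsim|Q'|$.
\item[(iii)] $\big\|\sum_Qw_Q\mu_Q-\rho\big\|_{-1}+\big\|\sum_Qw_Q\nu_Q-\rho\big\|_{-1}\lesssim\epsilon$.
\end{enumerate}
\end{proposition}

Interior cells have sides of order $\sqrt\epsilon$. Near a face they become thinner in the normal direction and wider in the others, much as in the economic cap coverings of convex geometry \cite{BL88}.

To prove Theorem~\ref{thm}, we take $\epsilon$ to be a large multiple of $n^{-\beta/2}$ and allocate decreasing shares of the sample to $\cQ_\epsilon,\cQ_{R\epsilon},\cQ_{R^2\epsilon},\dots$, followed by copies of the whole cube. By (iii), moving the units by $O(\epsilon)$ in root mean square turns the sample into a union of exact blocks. By (ii), these blocks form a tree, along which we apply Proposition~\ref{prop:block}.

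\section{Applications: Integrality Gap and Individual Bias}
\label{sec:app}

\subsection{Integrality Gap}
Averaging optimal matchings of subsamples produces a fractional coupling, so Theorem~\ref{thm} also bounds the relaxation.

\begin{corollary}
\label{cor:gap}
We have $\E\,\CVX_{n,k}\asymp n^{-1}$ for $d\le3$ and $\E\,\CVX_{n,k}=n^{-4/d+o(1)}$ for $d\ge4$. Hence the ratio $\E\,\OPT_{n,k}/\E\,\CVX_{n,k}$ is bounded if $d\le2$, or if $d=3$ and $k\ge3$. It has order $n^{1/9}$ if $d=3$ and $k=2$, and it equals $n^{4/((k+1)d)+o(1)}$ if $d\ge4$.
\end{corollary}

The exponent $4/d$ for the relaxation is the one suggested by the metric entropy of convex functions \cite{Bro76}. We need it only to identify the gap and claim no priority for it.

\subsection{Individual Bias}
Suppose a control outcome equals a function $f$ of the covariates plus independent noise of constant variance. All matchings then give imputations with the same conditional variance, and all reproduce the difference in means in aggregate. Bias-aware intervals of the kind used in \cite{HL24} thus differ in length across matchings only through the bias allowance. For smooth $f$, this allowance is proportional to
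\[
\cB_j:=\sup\Big\{\Big|f(X_j)-\frac1k\sum_{i\in\cC_j}f(Y_i)\Big|:\ \|\nabla f\|\le1,\ \|\nabla^2f\|_{\mathrm{op}}\le1\text{ on }[0,1]^d\Big\}.
\]

\begin{corollary}
\label{cor:bias}
A matching that attains $\OPT_{n,k}$ has $\E\frac1n\sum_j\cB_j\asymp n^{-\beta/2}$, and no matching rule achieves a smaller order. For $d\ge3$, a matching that minimizes the sum of squared pairwise distances has $\E\frac1n\sum_j\cB_j\gtrsim n^{-1/d}$, which is larger by a power of $n$.
\end{corollary}

Although the objective involves only linear functions of the covariates, it controls nonlinear bias as well. The reason is Proposition~\ref{prop:lower}(i): when all controls are used, small residuals force small matched sets.

\section{Conclusion}
Much of the gain of convexified matching over pairwise matching is available without fractional weights. For $d\ge4$, pair matching has cost exponent $2/d$, the relaxation has exponent $4/d$, and $k$ distinct, equally weighted controls achieve the fraction $k/(k+1)$ of the latter. For $d\le3$, three controls suffice to match the relaxation up to a constant factor.

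Our results concern the optimal value for fixed $k$ and $d$ under a common covariate law, and the constants are not explicit. The integral problem is NP-hard in the worst case, since it contains \textsc{3-Partition}, and we have not analyzed the running time of the construction. Practical algorithms attaining the rate, growing $k$, and unequal covariate laws are left open.

\newpage
\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
(i) The residuals average to $\bar X-\bar Y$, which gives the first bound. For the second, expand $V_j=\sum_in\pi_{ij}\|Y_i\|^2-\|X_j\|^2+2\langle X_j,\Delta_j\rangle$ and average over $j$.

(ii) In such a matching, at least $n/2$ indices $j$ have both $\|\Delta_j\|\le4a$ and $V_j\le4h^2$. Fix $j$ and $k$ controls. For these inequalities to hold, the first $k-1$ controls must lie within $2\sqrt k\,h$ of $X_j$, and the last must then lie in a given ball of radius $4ka$. So the expected number of indices admitting such a set is at most $Cn^{k+1}h^{d(k-1)}a^d$. Apply Markov's inequality.

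(iii) We have $\E\|\bar X-\bar Y\|^2\asymp n^{-1}$ and $\E\|\bar X-\bar Y\|^4\lesssim n^{-2}$. H\"older's inequality gives $\E\|\bar X-\bar Y\|\gtrsim n^{-1/2}$, which settles the case $\beta=1$. If $\beta<1$, take $a=c_0n^{-\beta/2}$. Then $\P(|Z|>a)\to0$. If $|Z|\le a$ and $\bar\Delta\le a$, then $\bar V\le(1+2\sqrt d)a$ by (i). By (ii), a matching with these properties exists with probability at most $Cn^ka^{d(k+1)/2}=Cc_0^{d(k+1)/2}$. This is below $1/2$ for small $c_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:block}}
For weights $w\ge0$ on the edges of a hypergraph $H$, let $w(H)$, $w(v)$ and $w(u,v)$ be the total weight of all edges, of those containing $v$, and of those containing both of the distinct vertices $u,v$. We use the following theorem of Kahn \cite{Kah96}. It also follows, by replicating edges, from the multi-hypergraph form of \cite[Theorem 2.4]{KKKMO21}.

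\begin{quote}
\emph{For every $k$ and $\tau>0$ there is $\alpha>0$ such that, if $H$ is $(k+1)$-uniform with all $w(v)\le1$ and all $w(u,v)\le\alpha$, then $H$ has at least $(1-\tau)w(H)$ disjoint edges.}
\end{quote}

We first turn this into a rounding lemma. Consider a fixed set $A$ of old points, $m$ fresh treated points from $\mu$, and $km$ fresh controls from $\nu$. A \emph{configuration} lists locations for one treated point and $k$ controls. At most one entry is a specified old point, and the others are called \emph{free}. A \emph{plan} $\Gamma$ is a finite measure on configurations that gives mass at most one to those using any given old point. Its \emph{loads} $\Gamma_t$ and $\Gamma_c$ are the intensity measures of the free treated and free control locations. For each choice of old point, or of none, its \emph{density} is that of the free locations with respect to the product of $m\mu$ for a treated entry and $km\nu$ for each control entry.

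\begin{lemma}
\label{lem:round}
Let $|A|\le m$ and $|E|=\lambda m^{-k}$, and suppose no translate of $kE$ contains more than $q$ old points. Let $\Gamma$ be a plan with residuals in $b+E$ and density at most $B/\lambda$. Let $F$ be the largest number of disjoint matched sets in the sample at which this density is positive. If $\lambda$ and $m$ are large enough in terms of $\tau,q,B$, then
\[
\E F\ge(1-4\tau)|\Gamma|-|(\Gamma_t-m\mu)_+|-|(\Gamma_c-km\nu)_+| .
\]
Moreover, $\P(F\le\E F-x)\le\exp(-cx^2/m)$ for $x>0$.
\end{lemma}

\begin{proof}
Let $H$ consist of all matched sets with at most one old point. Let $w(e)$ be the density of $\Gamma$ at $e$, summed over the orderings of its fresh controls. We take it to vanish unless the residual is in $b+E$. Then $(1-C/m)|\Gamma|\le\E w(H)\le|\Gamma|$.

Let $\bar w(v)$ be the expectation of $w(v)$ given the location of $v$. It is at most one if $v$ is old. If $v$ is fresh, it is at most the value at $v$ of $d\Gamma_t/d(m\mu)$ or $d\Gamma_c/d(km\nu)$, according to its type. Hence
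\begin{equation}
\label{eq:over}
\E\sum_v(\bar w(v)-1)_+\le|(\Gamma_t-m\mu)_+|+|(\Gamma_c-km\nu)_+| .
\end{equation}
We claim that
\begin{equation}
\label{eq:pairs}
\Sigma:=\E\sum_{|e\cap e'|\ge2}w(e)w(e')\le CB\Big(\frac1m+\frac q\lambda\Big)|\Gamma| .
\end{equation}
Condition on the locations in $e$. There are $O(m^{k-1})$ choices of $e'$ with a fresh point outside $e$. Integrating over that point shows that each has residual in $b+E$ with probability $O(|E|)$. These choices contribute $O(B/m)$ to $\sum_{e'}w(e')$. Every other $e'\ne e$ consists of $k$ fresh points of $e$ and an old point, which must lie in a given translate of $kE$ if $w(e')>0$. Together with $e'=e$, these contribute $O(Bq/\lambda)$. This proves \eqref{eq:pairs}.

Edges meeting only in $v$ have independent weights given the location of $v$. So $\E\sum_v(w(v)-\bar w(v))^2\le C\Sigma$. Also $\E\sum_{u,v}w(u,v)^2\le C\Sigma$. Now multiply all weights by $1-\tau$. Delete the edges containing a pair with $w(u,v)>\alpha$, which loses weight at most $\alpha^{-1}\sum_{u,v}w(u,v)^2$. Then reduce the weights at each vertex of degree above one, which loses at most
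\[
\sum_v\big((1-\tau)w(v)-1\big)_+\le\sum_v(\bar w(v)-1)_++\frac1\tau\sum_v(w(v)-\bar w(v))^2 .
\]
Kahn's theorem, \eqref{eq:over} and \eqref{eq:pairs} give the bound on $\E F$. Moving one fresh point changes $F$ by at most one, so the tail bound is McDiarmid's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
In this proof, constants may also depend on $\sigma$, and $o(\cdot)$ refers to $M\to\infty$. Let $J:=(3-\sigma/2)I$ and $\cP':=\cP\cap J^k$.

Given $y_1\in(3-\tau)I$ with $0<\tau\le1$, set $y_i=(\frac13-\frac2{3(k-1)})y_1\in I$ for $i\ge2$. Then $\bar y=y_1/3$, and all constraints defining $\cP$ hold with slack at least $\tau/3$. Varying $y_2,\dots,y_k$ shows that $\nu$ has density bounded below on $(3-\tau)I$. It also shows that, under Lebesgue measure on $\cP'$, the density of $y_1$ is bounded below on $J$. The density of $\bar y$ is bounded below on $I$, since $\cP'$ contains every $y$ with $\bar y\in I$ and all $y_i-\bar y\in I$.

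Let $\delta':=\delta/(4(k+1))$ and $i_*:=\lceil(p+2)\log_2M\rceil$. For $1\le i\le i_*$, set aside a reserve of $m_i:=\lfloor\delta'M/i^2\rfloor$ fresh treated points and $km_i$ fresh controls. The reserves contain at most $\delta M/2$ points. The remaining \emph{main sample} has $m\ge M/2$ treated points and $km$ controls.

\paragraph{Step 1: A plan with zero residuals.}
Assign to each old point $a$ one unit of mass, as follows. If $a$ is treated, take controls $y_i=a+\frac\sigma8z_i$, with $z$ as in the definition of $\nu$. If $a$ is a control, take $y_1=a$, take $y_2,\dots,y_k$ independent and uniform on $-\frac a{2(k-1)}+\frac18I$, and take the treated point $\bar y\in\frac78I$. In both cases the free controls lie in $(3-\frac{3\sigma}4)I$. Each free location has a density that is a translate of one of finitely many fixed bounded densities. Let $\ell_A\in L^2(I)\oplus L^2(J)$ be the resulting pair of loads, so that $\|\ell_A\|_\infty\le C|A|$.

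The uniform measure of mass $m$ on $\cP$, with treated point $\bar y$, has loads $(m\mu,km\nu)$. We perturb it to make room for $\ell_A$. Define
\[
\cL:L^2(I)\oplus L^2(J)\to L^2(\cP'),\qquad \cL(\phi,\psi)(y):=\phi(\bar y)+\sum_i\psi(y_i).
\]
The adjoint $\cL^*$ maps a signed density on $\cP'$ to its loads. The pairs $(y_1,y_2)$ and $(y_1,\bar y)$ have bounded densities. Hence $\cL^*\cL$ is multiplication by a function bounded above and away from zero, plus an integral operator with bounded kernel. By the Fredholm alternative, for $v\perp\ker\cL$ the equation $\cL^*\cL u=v$ has a solution with $\|u\|_2\le C\|v\|_2$. The equation itself then gives $\|u\|_\infty\le C\|v\|_\infty$.

Suppose $\cL(\phi,\psi)=0$. Differentiating in $y_1$ and $y_2$, in the sense of distributions, shows that $\phi$ is affine. Then $\sum_i(\psi+\phi/k)(y_i)=0$, so $\psi+\phi/k$ is constant and hence zero. Thus
\[
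\ker\cL=\{(\phi,-\phi/k):\phi\text{ affine}\}.
\]
The configurations assigned to old points have zero residual. So for affine $\phi$,
\[
\langle\ell_A,(\phi,-\phi/k)\rangle=-\sum_{x\in A_t}\phi(x)+\frac1k\sum_{y\in A_c}\phi(y).
\]
Therefore $\ell_A=v+v_0$ with $v\perp\ker\cL$, $\|v\|_\infty\le C\delta_0M$ and $\|v_0\|_\infty\le C\delta_1M$. Solve $\cL^*\cL u=v$, and give $\cP$ the density $m/|\cP|-1_{\cP'}\cL u$. For $\delta_0\le1/2$ small enough in terms of $d,k,\sigma$, this density lies in $[0,2m/|\cP|]$. Together with the configurations of the old points, it forms a plan with loads $(m\mu,km\nu)+v_0$.

\paragraph{Step 2: Matching most points.}
Let $\tau>0$ be small in terms of $\delta$, and put $\delta_1=\tau$. We \emph{thicken} the plan using an independent $\xi$ uniform on $b+E$. If the treated point is free, add $\xi$ to it. If it is old, subtract $\xi$ from all $k$ controls. In both cases the residual becomes $\xi$. Then discard the configurations with a free treated point outside $I$ or a free control outside $(3-\tau)I$.

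Since $\|\xi\|\le M^{-\gamma}$ and translation is continuous in $L^1$, the resulting plan $\Gamma$ has loads within $C\tau M+o(M)$ of $(m\mu,km\nu)$ in total variation. Its mass is at least $m+|A_t|-C\tau M-o(M)$. The free locations have Lebesgue density at most $C/|E|$ for each old point, and at most $Cm/|E|$ when there is no old point. So $\Gamma$ has density at most $B(\tau)/\lambda$, where $\lambda=|E|m^k\ge2^{-k}L$.

Take $L$ large and apply Lemma~\ref{lem:round}. Except with probability $\exp(-c\tau^2M)$, matched sets with residuals in $b+E$ cover all but $C\tau M$ treated points of $A$ and the main sample. By the bound on the first coordinate of $\Imb(A)$, they also cover all but $C\tau M$ of the controls. We require the total number of these uncovered points to be at most $\delta M/2$.

\paragraph{Step 3: Covering the remaining old points.}
Let $U_i$ be the set of old points still uncovered before round $i$, so that $|U_1|\le C\tau M$. In round $i$ we use the $i$th reserve. The plan consists only of the configurations assigned to $U_i$ in Step 1, thickened with $i^{2k}E$ in place of $E$.

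For large $M$, this plan has loads supported in $I$ and $J$, with Lebesgue densities at most $C|U_i|$. They are dominated by $(m_i\mu,km_i\nu)$ as long as $|U_i|\le c_1m_i$, for a constant $c_1\in(0,1)$. The plan has density at most $C/\lambda_i$, where $\lambda_i:=|i^{2k}E|m_i^k\ge L(\delta'/2)^k$. Also $ki^{2k}\le M^{1/(2d)}$. Apply Lemma~\ref{lem:round} with $1/8$ in place of $\tau$, conditionally on the earlier rounds. It gives $\E|U_{i+1}|\le|U_i|/2$, and $|U_{i+1}|\le|U_i|/2+M^{2/3}$ except with probability $\exp(-cM^{1/3})$.

Outside these exceptional events, induction gives
\[
|U_i|\le2^{1-i}C\tau M+2M^{2/3}\le c_1m_i\qquad(i\le i_*),
\]
provided $\tau$ is small and $M$ is large. The probability that no exceptional event occurs but an old point survives all rounds is at most $M2^{-i_*}\le M^{-p-1}$. So the total failure probability is at most $M^{-p}$ for large $M$. Finally, take $\Lambda_j=1$ in Step 2 and $\Lambda_j=i^{2k}$ in round $i$. Then $\sum_j\Lambda_j^2\le M+|A|+\sum_ii^{4k}|U_i|\le3M$.
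\end{proof}

\subsection{Proof of Proposition \ref{prop:cells}}
\begin{proof}
For $x\in[0,1]^d$, let $t_i:=\min\{x_i,1-x_i\}$. Define $\eta=\eta(x)>0$ and $h_i=h_i(x)$ by
\begin{equation}
\label{eq:eta}
\eta\prod_{i=1}^d(t_i+\eta)^{1/D}=\epsilon,\qquad h_i:=\sqrt{\eta(t_i+\eta)} .
\end{equation}
The logarithm of the left side has derivative in $[1,2]$ with respect to $\log\eta$, so $\eta$ is well defined. We have $\eta\le\sqrt\epsilon$, $t_i+\eta\le1$ and $h_i\le1/8$. Since $\eta\le\epsilon\prod_it_i^{-1/D}$ and $D\ge3$,
\begin{equation}
\label{eq:etaL2}
\|\eta\|_{L^2([0,1]^d)}\lesssim\epsilon .
\end{equation}
Moreover,
\begin{equation}
\label{eq:sides}
\prod_ih_i^2=\eta^{d-D}\epsilon^D\ge\epsilon^D,\qquad \epsilon\le\eta(t_i+\eta)^{1/D}\le h_i^{1+1/D}.
\end{equation}
Differentiating \eqref{eq:eta} gives $|\partial_i\log\eta|\le1/(t_i+\eta)$, and then $|\partial_i\log h_j|\le2/(t_i+\eta)$, almost everywhere.

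These quantities vary slowly. Suppose $|x_i'-x_i|\le C_1h_i(x)$ for all $i$. Then $|t_i'-t_i|\le\frac12(t_i+\eta(x))+\frac12C_1^2\eta(x)$, so $t_i'+\eta(x)\asymp t_i+\eta(x)$. By \eqref{eq:eta}, it follows that $\eta$, $t_i+\eta$ and $h_i$ have comparable values at $x$ and $x'$, with constants depending on $C_1$.

For $\ell\in\mathbb Z^d$, put
\[
\omega_\ell(x):=\prod_i\big(1-|\ell_i+\log_2h_i(x)|\big)_+ .
\]
Then $\sum_\ell\omega_\ell=1$ and $|\partial_i\omega_\ell|+|\partial_i(\rho\omega_\ell)|\lesssim1/(t_i+\eta)$. For a cell $Q$ with sides $2^{-\ell_i}$, let $\rho_Q:=\rho\,\omega_\ell1_Q$. Let $\cQ_\epsilon$ consist of the cells with $w_Q>0$.

Let $\Omega_\ell$ be the set of points of the cube that are within $6\cdot2^{-\ell_i}$, in each coordinate $i$, of a point where $\omega_\ell>0$. By slow variation, $h_i\asymp2^{-\ell_i}$ on $\Omega_\ell$. Hence each point lies in boundedly many $\Omega_\ell$. Together with \eqref{eq:sides}, this proves (i).

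For (ii), mark the objects associated with $R\epsilon$ by primes. We have $R^{1/2}\eta\le\eta'\le R\eta$, and so $4h_i\le h_i'\le Rh_i$. Choose $x\in Q$ with $\omega_\ell(x)>0$, and let $\ell_i'$ be an integer nearest to $-\log_2h_i'(x)$. Then $2^{-\ell_i}<2h_i(x)\le2^{-\ell_i'}\lesssim2^{-\ell_i}$. Let $Q'\supset Q$ be the cell with sides $2^{-\ell_i'}$. We have $\omega'_{\ell'}(x)\ge2^{-d}$, and $|\partial_i\omega'_{\ell'}|\lesssim1/h_i'\lesssim2^{\ell_i'}$ on $Q'$. So $\omega'_{\ell'}\ge2^{-d-1}$ on a fixed fraction of $Q'$, which gives $w_{Q'}\gtrsim|Q'|$.

We prove (iii) for $\nu$; the proof for $\mu$ is the same with $\zeta=0$ below. Fix $\ell$. The cells with sides $2^{-\ell_i}$ satisfy
\[
\sum_Qw_Q\int f\,d\nu_Q=\int\rho\,\omega_\ell\,P_1\cdots P_df ,
\]
where $P_i$ is the following Markov kernel acting on coordinate $i$. With $h=2^{-\ell_i}$, it resamples $u$ uniformly in its dyadic interval of length $h$, moved inward if it touches the boundary, and then adds an independent symmetric variable $\zeta\in[-h,h]$. Thus $P_i(u,dv)\le h^{-1}1_{\{|u-v|\le3h\}}dv$. Write
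\[
P_if(u)-f(u)=\int_0^1\kappa_i(u,v)f'(v)\,dv,\qquad \kappa_i(u,v):=P_i(u,(v,\infty))-1_{\{u>v\}} .
\]
Then $|\kappa_i(u,v)|\le1_{\{|u-v|\le3h\}}$. For $v\in[4h,1-4h]$, we have $\int\kappa_i(u,v)\,du=0$. Indeed, this integral is the net Lebesgue mass moved across $v$. Resampling within intervals preserves Lebesgue measure and moves no net mass, and adding $\zeta$ moves net mass $\E\zeta=0$.

The identity $P_1\cdots P_d-1=\sum_i(P_i-1)P_{i+1}\cdots P_d$ now gives
\[
\int\rho\,\omega_\ell\,(P_1\cdots P_df-f)=\sum_i\int G_i\,P_{i+1}\cdots P_d\,\partial_if,
\]
where $G_i(x):=\int\kappa_i(u,x_i)\,(\rho\omega_\ell)(x_1,\dots,x_{i-1},u,x_{i+1},\dots,x_d)\,du$. We claim that $|G_i|\lesssim\eta$, and it suffices to check this on $\Omega_\ell$. If $t_i\ge4h$, the vanishing integral of $\kappa_i$ gives $|G_i|\lesssim h^2/(t_i+\eta)\asymp\eta$. If $t_i<4h$, then $t_i\lesssim\sqrt{\eta(t_i+\eta)}$, so $t_i\lesssim\eta$ and $|G_i|\lesssim h\lesssim\eta$.

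By the bound on the kernels and slow variation, the last display is at most $C\int_{\Omega_\ell}\eta\|\nabla f\|$ in absolute value. Sum over $\ell$, and use bounded overlap, the Cauchy--Schwarz inequality and \eqref{eq:etaL2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
\begin{proof}
The lower bound follows from Proposition~\ref{prop:lower}(iii) and Jensen's inequality. For the upper bound, we show that for some constant $K_0$,
\begin{equation}
\label{eq:tail}
\P\big(\OPT_{n,k}>CK^2n^{-\beta}\big)\le CK^{-4}\qquad\text{whenever }K_0\le K\le n^{\beta/4}.
\end{equation}
Since $\OPT_{n,k}\le d$, integrating \eqref{eq:tail} proves the theorem.

\paragraph{Step 1: The tree of blocks.}
Put $\epsilon:=Kn^{-\beta/2}\le n^{-\beta/4}$ and $\epsilon_s:=R^s\epsilon$. Let $S$ and $T$ be the largest integers with $\epsilon_S\le2^{-12}$ and $R^T\le\epsilon^{-2/\beta}$. For large $K_0$, we have $0\le S<T$. For $0\le s\le T$, define
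\[
u_s:=\begin{cases}\min\{s+1,S-s+1\},&s\le S,\\1,&s>S,\end{cases}\qquad v_s:=\min\{s+1,T-s+1\}.
\]
Define the size $m_s$ and the tolerance $r_s$ of level $s$ by
\[
m_s:=\frac{nR^{-s}u_s^{-2}}{\sum_{s'=0}^TR^{-s'}u_{s'}^{-2}}\asymp nR^{-s}u_s^{-2},\qquad r_s:=\frac{K^{1/2}m_s^{-\beta/2}}{v_s}.
\]
Consecutive values of $m_s$ are comparable, as are those of $r_s$. Since $\sum_{s\le S}u_s^{-2}$ and $\sum_sv_s^{-2}$ are bounded,
\begin{equation}
\label{eq:budget}
\sum_{s\le S}m_s\epsilon_s+\sum_{s>S}m_s\lesssim n\epsilon,\qquad \sum_sm_sr_s^2\lesssim n\epsilon^2,\qquad m_T\asymp K^{2/\beta}\le n\epsilon^2 .
\end{equation}
For $s\le S$, we have $m_s^{-\beta/2}\lesssim n^{-\beta/2}R^{s/2}u_s$ and $u_s\le v_s\le s+1$. Hence
\begin{equation}
\label{eq:rs}
r_s\lesssim K^{-1/2}\epsilon R^{s/2},\qquad \epsilon_s\gtrsim m_s^{-\beta/2}R^{s/2}/(s+1)\qquad(s\le S).
\end{equation}

A \emph{block} is a pair $g=(s,Q)$, where $Q\in\cQ_{\epsilon_s}$ if $s\le S$, and $Q=[0,1]^d$ with $w_Q=h_Q=1$ if $s>S$. Its \emph{nominal size} is $N_g:=m_s|Q|$, so that $m_sw_Q\lesssim N_g$. For $s<S$, its \emph{parent} is a block at level $s+1$ given by Proposition~\ref{prop:cells}(ii). For $S\le s<T$, its parent is the only block at level $s+1$.

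Every parent $g$ has $m_sw_Q\asymp N_g$. By bounded overlap, the nominal sizes of its children sum to at most $CN_g$. A child and its parent have comparable sides. So by \eqref{eq:nest} there is a constant $\sigma>0$ such that, in the local coordinates of the parent, the two laws of a child are supported in $(3-\sigma)I$ and $3I$ and have bounded densities.

\paragraph{Step 2: Four estimates.}
Let $\gamma:=\beta/(8(D+1))$. We claim that every block $g=(s,Q)$ satisfies the following.
\begin{enumerate}
\item[(a)] $N_g\gtrsim n^c$ if $s\le S$, and $N_g\gtrsim K^2R^{T-s}$ if $s>S$.
\item[(b)] $r_s^dN_g^k/|Q|\gtrsim K^{1/2}$.
\item[(c)] $r_s/h_Q\lesssim N_g^{-2\gamma}$.
\item[(d)] $N_g^2/(n|Q|)\gtrsim K^2\epsilon_s^{-c}$ if $s\le S$.
\end{enumerate}

First let $s>S$. Then $N_g=m_s\asymp K^{2/\beta}R^{T-s}$, which gives (a). It also gives $r_s\lesssim m_s^{-\beta/4}$, and hence (c). Since $k-\beta d/2\ge2/3$, we have $r_s^dm_s^k\ge K^{1/2}m_s^{2/3}(T-s+1)^{-d}$, which gives (b).

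Now let $s\le S$. By Proposition~\ref{prop:cells}(i), $N_g\gtrsim m_s\epsilon_s^{D/2}\gtrsim n\epsilon^{D/2}\ge n^{1-\beta D/4}$. As $\beta D<4$, this proves (a). If $d\ge3$, the second bound in \eqref{eq:rs} gives
\[
r_s^dm_s^k|Q|^{k-1}\gtrsim K^{1/2}\,m_s^{k-\beta d(k+1)/4}\,R^{sd(k-1)/4}(s+1)^{-d(k+1)/2}.
\]
The exponent of $m_s$ is nonnegative by the definition of $\beta$, so (b) follows. If $d\le2$, then $r_s^dm_sN_g^{k-1}\ge K^{1/2}(s+1)^{-2}N_g^{k-1}$, and (b) follows from (a) because $s\lesssim\log n$. For (c), the first bound in \eqref{eq:rs} gives
\[
r_s/h_Q\lesssim\epsilon^{1/2}\epsilon_s^{1/2-D/(D+1)}\le\epsilon^{1/(D+1)}\le n^{-2\gamma}.
\]
For (d), we have $N_g^2/(n|Q|)\gtrsim n\epsilon^2u_s^{-4}\epsilon_s^{D/2-2}$ and $u_s\lesssim\log(1/\epsilon_s)$. If $D=3$, use $n\epsilon^2\ge K^2$. If $D\ge4$, use $n\epsilon^{D/2}\ge K^2n^c$ and $\epsilon_s\ge\epsilon\ge n^{-1/2}$. This proves the claim.

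Level $s\le S$ has $O(\epsilon_s^{-D/2})$ blocks, so these levels have $O(n)$ blocks in total. By (a), we can fix an integer $p$, depending only on $d$ and $k$, such that
\begin{equation}
\label{eq:union}
\sum_gN_g^{d-p}\lesssim K^{-4}.
\end{equation}
Put $q:=2p+2$. The remaining constants are chosen in this order: $\delta_0$ from Proposition~\ref{prop:block}; a small $\delta$; then $\delta_1,L,M_0$ from that proposition; a small $\delta_2$; and a large $K_0$. The constants in probability bounds may depend on $\delta,\delta_2,L$. The constants in bounds of the form $O(\delta\,\cdot)$ do not.

\paragraph{Step 3: Reduction to exact blocks.}
Define the probability measures
\[
\rho_t:=\sum_{(s,Q)}\frac{m_sw_Q}n\,\mu_Q,\qquad \rho_c:=\sum_{(s,Q)}\frac{m_sw_Q}n\,\nu_Q .
\]
Use Proposition~\ref{prop:cells}(iii) for $s\le S$ and the Poincar\'e inequality for $s>S$. With \eqref{eq:budget}, they give $\|\rho_t-\rho\|_{-1}+\|\rho_c-\rho\|_{-1}\lesssim\epsilon$. By \cite[Theorem 1]{Pey18}, every probability measure $\rho'$ satisfies
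\[
W_2(\rho,\rho')\le2\sup\Big\{\int f\,d(\rho'-\rho):\ f\in C^1,\ \int\|\nabla f\|^2\rho\le1\Big\}.
\]
So we may couple each $X_j$ to some $X_j'\sim\rho_t$ and each $Y_i$ to some $Y_i'\sim\rho_c$, independently across units, with mean squared displacement $O(\epsilon^2)$. Displacements are bounded and $n\epsilon^2\ge K^2$. By Bernstein's inequality, their squares sum to $O(n\epsilon^2)$ except with probability $\exp(-cK^2)$. By the triangle inequality, it suffices to match the primed sample at total cost $O(n\epsilon^2)$.

Generate each primed unit by choosing a block with probability $m_sw_Q/n$ and then a location from $\mu_Q$ or $\nu_Q$. Given the block labels, the locations are independent. Let $W:=\sum_jX_j'-\frac1k\sum_iY_i'$. Since $\mu_Q$ and $\nu_Q$ have the same mean, the units of any fixed family of blocks have expected imbalance zero. Consider the following events.
\begin{enumerate}
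\item[(E1)] In every block, the number of treated units and $1/k$ times the number of controls are both within $\delta N_g/2$ of $m_sw_Q$.
\item[(E2)] For every block $g$ with $s\le S$, the units of its strict descendants have imbalance of norm at most $\delta_2N_g$, in the local coordinates of $g$. For $s>S$, the same bound holds for the units of all levels $s'\ge s$.
\item[(E3)] $\|W\|\le\sqrt{Kn}$.
\end{enumerate}
All three concern sums of independent bounded variables, so Bernstein's inequality applies. In (E1), and in (E2) for $s>S$, the variance is $O(N_g)$, and the failure probability is at most $C\exp(-cN_g)$ per block. In (E2) for $s\le S$, all descendant cells lie in $Q$, so the variance is $O(n|Q|)$. By (d), the failure probability is then at most $C\exp(-cK^2\epsilon_s^{-c})$ per block. Event (E3) fails with probability at most $C\exp(-cK)$. Summing over blocks gives a total of $O(K^{-4})$.

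Call a block \emph{active} if $m_sw_Q>\delta N_g$. For small $\delta$, all parents are active. For an active block, let $M_g$ be the largest integer such that it has at least $M_g$ treated units and $kM_g$ controls. On (E1), we have $M_g\asymp m_sw_Q$, and only $O(\delta N_g)$ of its units are in excess of these numbers.

In local coordinates, the displacements $[-r_s,r_s]^d$ form a box of volume $\asymp r_s^d/|Q|$. By (b), for large $K_0$ we can shrink it to a box $E_g$ of volume $LM_g^{-k}$. We need one more event.
\begin{enumerate}
\item[(E4)] For every parent $g$, no translate of $M_g^{1/(2d)}E_g$ contains more than $q$ units of its children.
\end{enumerate}
If this fails, then some unit has $q$ others within the box $2M_g^{1/(2d)}E_g$ centered at it. That box has volume at most $2^dLM_g^{-3/2}$. Given labels satisfying (E1), the probability of this is at most $(CM_g)^{q+1}(CLM_g^{-3/2})^q=O(N_g^{-p})$. By \eqref{eq:union}, (E4) adds $O(K^{-4})$ to the failure probability.

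\paragraph{Step 4: The construction.}
Process the levels in increasing order. Let $W_0$ be $W$ rounded down coordinatewise to an integer vector. Let $W_s$ be $W_0$ minus the sum of all residuals created before level $s$, and put $b_s:=W_s/m_s$.

An inactive block passes all its units to its parent. An active block $g$ takes the units received from its children as its old set $A_g$, and its first $M_g$ treated units and $kM_g$ controls as fresh points. It selects the lexicographically first family of matched sets satisfying the conclusion of Proposition~\ref{prop:block}, in local coordinates, with $E=E_g$ and with $b$ the local version of the displacement $b_s$. It passes on its unmatched units. If no such family exists, the construction stops. On (E1), every processed block passes on $O(\delta N_g)$ units, all of them its own.

Assume (E1)--(E4). We first show that, as long as the construction runs,
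\begin{equation}
\label{eq:drift}
\|b_s\|\le C_*r_s .
\end{equation}
For $s=0$, this follows from (E3), since $m_0r_0\gtrsim\sqrt{Kn}$. Level $s$ has $m_s(1+O(\delta))$ treated units of its own, and it receives and passes on $O(\delta m_s)$ units. So it creates $m_s(1+O(\delta))$ matched sets. Their residuals differ from $b_s$ by a total of $O(m_sr_s)$. Hence
\[
\|W_{s+1}\|\le C\delta\|W_s\|+Cm_sr_s .
\]
Since $m_sr_s\asymp m_{s+1}r_{s+1}$, induction proves \eqref{eq:drift} for small $\delta$ and a large constant $C_*$.

Next we check the hypotheses of Proposition~\ref{prop:block} at each active block that is reached. The bounds $M_g\ge M_0$ and $\|b\|+\operatorname{diam}E_g\le M_g^{-\gamma}$ follow from (a), (c) and \eqref{eq:drift} for large $K_0$. If $g$ is not a parent, then $A_g$ is empty. If it is a parent, then $M_g\asymp N_g$ and $|A_g|=O(\delta N_g)$, so $|A_g|\le\delta_0M_g$ for small $\delta$. The condition on locations was checked in Step 1, and the condition on translates follows from (E4). It remains to bound the imbalance.

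Suppose $s\le S$. Then $A_g$ consists of the units of the strict descendants of $g$, minus the matched sets they created. By bounded overlap and \eqref{eq:drift}, the norms of the residuals created by descendants at level $s'$ sum to $O(|Q|m_{s'}r_{s'})$. By \eqref{eq:rs}, $\sum_{s'<s}m_{s'}r_{s'}\lesssim K^{-1/2}n\epsilon$. So by (E2),
\[
\frac{\|\Imb(A_g)\|}{N_g}\le\delta_2+\frac{CK^{-1/2}n\epsilon}{m_sh_Q}\le\delta_2+CK^{-1/2}u_s^2\,\epsilon_s^{1/(D+1)}\le\delta_2+CK^{-1/2}.
\]
Suppose $s>S$. Then $A_g$ and the units of levels $s'\ge s$ together form the set of all unmatched units. In the original coordinates, this set has imbalance $(0,W_s+W-W_0)$. By (E2) and \eqref{eq:drift},
\[
\frac{\|\Imb(A_g)\|}{N_g}\le\delta_2+C\Big(r_s+\frac1{m_s}\Big).
\]
In both cases, $\|\Imb(A_g)\|\le\delta_1M_g$ for small $\delta_2$ and large $K_0$.

\paragraph{Step 5: Dependence and total cost.}
The input $(A_g,b_s)$ depends on the locations of the units of $g$, but only through the integer vector $W_0$. Condition on labels satisfying (E1) and on all locations outside $g$. Then $W_0$ has $O(N_g^d)$ possible values, and each value determines at most one input. Apply Proposition~\ref{prop:block} to each of these inputs that satisfies its hypotheses. A union bound shows that, with probability $1-O(N_g^{d-p})$, the conclusion holds for all of them. By Step 4 and \eqref{eq:union}, the events (E1)--(E4) hold and the construction finishes with probability $1-O(K^{-4})$.

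The units left by the last block include exactly $k$ controls per treated unit. Match them arbitrarily, at cost $O(m_T)$. By \eqref{eq:drift}, the bound $\sum_j\Lambda_j^2\le3M_g$ and \eqref{eq:budget}, the total cost is at most
\[
C\sum_sm_sr_s^2+Cm_T\lesssim n\epsilon^2 .
\]
This proves \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gap}}
\begin{proof}
Fix $k'\ge k$ and let $n':=\lfloor kn/k'\rfloor$. For each choice of $n'$ treated units and $k'n'$ controls, take an optimal $1{:}k'$ matching and view it as a matrix of total mass one. The average of these matrices over all choices is a coupling of the full samples. By Jensen's inequality, its cost is at most the average of their costs. Hence $\E\,\CVX_{n,k}\le\E\,\OPT_{n',k'}$. Theorem~\ref{thm} now gives the upper bounds, with $k'=\max\{k,3\}$ if $d\le3$ and with $k'$ arbitrarily large if $d\ge4$.

For the lower bounds, take an optimal coupling. By Proposition~\ref{prop:lower}(i) and the proof of part (iii), $\E\bar\Delta\gtrsim n^{-1/2}\gtrsim\E|Z|$. Part (i) then gives $\E\bar V\lesssim\E\bar\Delta$. Also $V_j\ge\min_i\|Y_i-X_j\|^2$, whose expectation is at least $cn^{-2/d}$ because $\rho$ is bounded. Hence $\E\,\CVX_{n,k}\ge(\E\bar\Delta)^2\gtrsim n^{-1}+n^{-4/d}$. The statements about the ratio follow from Theorem~\ref{thm}.
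\end{proof}

\subsection{Proof of Corollary \ref{cor:bias}}
\begin{proof}
Linear test functions and Taylor's theorem give $\|\Delta_j\|\le\cB_j\le\|\Delta_j\|+V_j/2$. The first assertion follows from Theorem~\ref{thm} and parts (i) and (iii) of Proposition~\ref{prop:lower}.

For a matching that minimizes squared pairwise distances, $\bar V$ is the squared Wasserstein distance between the two empirical measures. For $d\ge3$, the empirical measure of $n$ uniform points in the cube has expected squared Wasserstein distance $O(n^{-2/d})$ from the uniform law \cite{GT21}. Under Assumption~\ref{ass}, the Knothe--Rosenblatt map from the uniform law to $\rho$ is Lipschitz. So $\E\bar V\lesssim n^{-2/d}$, and $\bar V\le C_1^2n^{-2/d}$ with probability at least $3/4$ for some constant $C_1$. Apply Proposition~\ref{prop:lower}(ii) with $h=C_1n^{-1/d}$ and $a=c_0n^{-1/d}$. For small $c_0$, it shows that $\bar\Delta>c_0n^{-1/d}$ with probability at least $1/2$. Finally, $\beta/2>1/d$ when $d\ge3$ and $k\ge2$.
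\end{proof}

\end{document}
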